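# Small-Noise Rates for Linear Quadratic Regulation of a Class of Graphon Dynamical Systems without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localized solution of Gao and Caines to graphon linear quadratic regulation (LQR) supplies each subsystem with spectral data and with global aggregates of the state. We ask what is lost when each subsystem observes only its own state and is driven by noise of small intensity $\sigma$. The loss is the excess over the centralized finite-horizon cost, in the worst case over initial states of norm at most one.

When the inputs are uncoupled, one linear law that uses no knowledge of the network loses $O(\sigma^{2/3})$ on every graphon and every undirected finite network with weights in $[-1,1]$. If the graphon has two eigenvalues satisfying a nondegeneracy condition, no local law improves this order, even if it is nonlinear and knows the graphon.

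When the inputs are coupled, we treat nondegenerate finite-rank graphons with $d\ge2$ distinct nonzero eigenvalues. The best linear loss is then of order $\sigma^{1+1/(4d-3)}$. If the graphon is also connected and its row norms are bounded below, the best nonlinear loss is of order $\sigma^2\log(1/\sigma)$.

## I. Introduction

In a very large network, collecting and distributing measurements can be harder than computing a control law. Graphon control [1], [2] addresses the computation. In [1], an LQR problem whose operators are polynomials of a graphon is reduced to scalar Riccati equations; see [3], [4] for stochastic counterparts. To apply the solution, a subsystem needs the spectral data of the graphon, the projections of the global state on the eigenfunctions (at least at time zero), and its own state. This paper asks what it costs to withhold the projections, and whether the spectral data can be withheld as well.

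An optimal static feedback is completely decentralized only in special cases [5], and truncation results such as [6] rely on communication over a growing radius. With memory and without noise, however, the plant can carry the information itself. Miller and Davison [7] approach the centralized LQR cost in this way for a known, finite, strongly connected plant. In mean field games, errors in the initial aggregates can be recovered or estimated from locally observed trajectories [8], [9], and [10] designs a signaling scheme for a leader and a follower. Under noise, nonlinear laws can outperform linear ones [11], [12], and constant-factor solutions are known for scalar problems with two controllers [13]. We know of no earlier matching upper and lower bounds for networks without communication.

This paper gives such bounds in the small-noise limit. Section IV constructs a law for unknown networks with uncoupled inputs. Section V constructs linear and nonlinear laws for finite-rank graphons with coupled inputs. Section VI proves lower bounds, which match under the assumptions of Section III-C. The resulting rates are collected in Theorem 5.

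### Notation

A graphon is a symmetric measurable function $\mathbf A:[0,1]^2\to[-1,1]$, identified with its integral operator on $L^2_{[0,1]}$. If $F$ is analytic near $[-1,1]$ and $F(0)=0$, put $F_1(\lambda)=F(\lambda)/\lambda$. We use the everywhere defined version $[F(\mathbf A)\xi](\gamma)=\langle\mathbf A(\gamma,\cdot),F_1(\mathbf A)\xi\rangle$, so that
$$\sup_\gamma|[F(\mathbf A)\xi](\gamma)|\le\max_{[-1,1]}|F_1|\;\|\xi\|.\tag{1}$$
Positive constants $c,C$ do not depend on $\sigma$, the control law or the initial state. We write $f\asymp g$ if $cg\le f\le Cg$ for all small $\sigma>0$.

## II. System Model

### A. Linear Graphon Systems with Local Noise

Fix $\alpha_0\in\mathbb R$, a horizon $T>0$ and a nonzero real polynomial $b$, and let $\beta_0=b(0)$. The inputs are *uncoupled* if $b$ is constant and *coupled* otherwise.

On $\mathcal X=L^2([0,1]\times\Omega)$ define the self-adjoint contraction $\mathcal A\xi=\mathbf A\,E\xi$. The expectation expresses that independent local noises average out in the coupling. Note that $F(\mathcal A)\xi=F(0)(\xi-E\xi)+F(\mathbf A)E\xi$. The system is
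$$dx_t=[(\alpha_0+\mathcal A)x_t+b(\mathcal A)u_t]\,dt+\sigma\,dW_t,\tag{2}$$
with deterministic $x_0\in L^2_{[0,1]}$. Only the law of each individual subsystem matters, so one standard Brownian motion $W$ serves for all indices $\gamma$. For $\sigma=0$ this is the system of [1].

### B. Relation to Finite Network Systems

A finite network with symmetric weights $|a_{ij}|\le1$ also has the form (2). Take $\mathcal A=[a_{ij}]/N$, an $N$-dimensional standard Brownian motion, and $\mathcal X=L^2(\Omega;\mathbb R^N)$ with $\|\xi\|^2=N^{-1}\sum_iE\xi_i^2$. Statements below concern the graphon model unless finite networks are mentioned.

### C. Local Control Laws

From its own state and input, subsystem $\gamma$ can compute the $\gamma$ component of
$$Y_t=x_t-x_0-\int_0^t(\alpha_0x_s+\beta_0u_s)\,ds=\int_0^tz_s\,ds+\sigma W_t,$$
where $z_t=\mathcal Ax_t+(b(\mathcal A)-\beta_0)u_t$. A *local law* is a measurable rule
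$$u_t(\gamma)=\pi\big(t,\gamma,x_0(\gamma),Y_{[0,t]}(\gamma)\big)$$
whose closed loop has, for each $x_0$, a unique adapted solution of finite cost, depending measurably on $x_0$. The rule may be designed using $\sigma$ and $\mathbf A$.

The law is *linear* if $u_t(\gamma)$ is a deterministic multiple of $x_0(\gamma)$ plus the integral of a deterministic kernel against $dY(\gamma)$. In that case the deterministic field $z$ is linear in $x_0$, by uniqueness. The laws constructed below are defined stage by stage from earlier data, so their closed loops are well posed.

## III. Optimal Control Problem

### A. Control Objective

Let $q,p$ be polynomials that are nonnegative on $[-1,1]$, and let
$$J=\int_0^T\big(\langle x_t,q(\mathcal A)x_t\rangle+\|u_t\|^2\big)dt+\langle x_T,p(\mathcal A)x_T\rangle.$$
Let $J^*$ be the minimum of $J$ over all adapted controls, with $x_0$ known, and put $R=J-J^*$. We study
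$$\mathcal R(\sigma)=\inf_{\text{local laws}}\ \sup_{\|x_0\|\le1}R,$$
and the corresponding infimum $\mathcal R_{\rm lin}(\sigma)$ over linear local laws.

### B. Reduction to a Tracking Problem

Consider the scalar Riccati equation of [1] with the eigenvalue as a parameter:
$$\dot M_s=2(\alpha_0+\lambda)M_s-b(\lambda)^2M_s^2+q(\lambda),\qquad M_0=p(\lambda).$$
Define the following functions of $\lambda$:
$$k_t=bM_{T-t},\qquad g_t=k_t-k_t(0),\qquad\Phi_t=\exp\int_0^t(\alpha_0+\lambda-bk_s)\,ds,$$
$$G_t=-g_t\Phi_t,\qquad Z_t=\big(\lambda-(b-\beta_0)k_t\big)\Phi_t.$$
The Riccati solution exists on $[0,T]$ for every $\lambda\in[-1,1]$. By analytic dependence on parameters and compactness, these functions and each of their time derivatives are holomorphic and bounded on a fixed complex neighborhood of $[-1,1]$, uniformly in $t$. Also $G_t(0)=Z_t(0)=0$.

Put $v_t=u_t+k_t(0)x_t$. Like $u_t(\gamma)$, the variable $v_t(\gamma)$ is a function of the local data, and we specify laws through $v$. Set
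$$x_t^\circ=\Phi_t(\mathcal A)x_0,\quad v_t^\circ=G_t(\mathcal A)x_0,\quad z_t^\circ=Z_t(\mathcal A)x_0,\quad D=\int_0^T\|v_t-v_t^\circ\|^2dt.$$
The choice $v=v^\circ$ is the localized law of [1] with precomputed eigenstates.

**Lemma 1.** *The following hold with constants depending only on $(\alpha_0,b,q,p,T)$.*

*(a) On a graphon, $cD\le R\le CD$. For every $\gamma$ and $\tau\le T$,*
$$\int_0^\tau|z_t(\gamma)-z_t^\circ(\gamma)|^2dt\le\begin{cases}CD&\text{in general},\\ C\tau^2D&\text{for uncoupled inputs}.\end{cases}\tag{3}$$
*If $Ev=v^\circ$ on $[0,\tau]$, then $z=z^\circ$ on $[0,\tau]$.*

*(b) On a finite network, $R\le C(D+\sigma^2)$, $D\le C(R+\sigma^2)$ and $\|x_t-x_t^\circ\|^2\le Ct(D+\sigma^2)$.*

*Proof.* See Appendix A. ∎

### C. Spectral Assumptions

Let $Z^{(i)}=\partial_t^iZ_t|_{t=0}$. For numbers $\lambda_1,\dots,\lambda_m$, let $\Delta_m$ be the determinant of the matrix $[Z^{(i)}(\lambda_\ell)]_{0\le i<m,\ 1\le\ell\le m}$. Let $\Delta'_m$ be the determinant obtained when the last row is replaced by $[G_0(\lambda_\ell)]$. For uncoupled inputs, $\Delta_2'\ne0$ says that the initial gain $k_0$ is not affine on $\{0,\lambda_1,\lambda_2\}$.

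Distinct nonzero eigenvalues $\lambda_1,\dots,\lambda_m$ of $\mathbf A$ *overlap* if they have normalized eigenfunctions whose product $f_1\cdots f_m$ is not almost everywhere zero.

**Assumption 1.** $\mathbf A$ has finite rank. Its distinct nonzero eigenvalues are $\lambda_1,\dots,\lambda_d$, $d\ge1$, with eigenprojections $\mathbf P_1,\dots,\mathbf P_d$.

**Assumption 2** (nondegeneracy). These eigenvalues overlap and $\Delta_d\Delta_d'\ne0$. If the inputs are coupled, the numbers $b(0),b(\lambda_1),\dots,b(\lambda_d)$ are distinct.

**Assumption 3.** $\mathbf A$ is connected, that is, it does not vanish almost everywhere on $S\times S^c$ for any $S$ with $0<|S|<1$. Moreover $\operatorname{ess\,inf}_\gamma\|\mathbf A(\gamma,\cdot)\|>0$.

The determinant conditions are generic in the following sense.

**Lemma 2.** *If $q,p\ge0$ on $\mathbb R$ and $k_0$ is not constant, then for each $m$ we have $\Delta_m\Delta'_m\neq0$ for almost every $(\lambda_1,\dots,\lambda_m)$.*

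*Proof.* See Appendix B. ∎

## IV. A Universal Law for Uncoupled Inputs

Let $b\equiv\beta_0$. None of Assumptions 1–3 is used in this section. If every subsystem perturbs its state in proportion to a private number $\xi(\gamma)$, then each one sees $[\mathcal A\xi](\gamma)$ in its drift. We use this to run the Chebyshev recursion while the regulation is under way.

### A. The Control Law

Let $\varphi_t=\Phi_t(0)$, $y_t=x_t/\varphi_t$ and $w_t=\beta_0v_t/\varphi_t$. Then
$$dy_t=w_t\,dt+\varphi_t^{-1}dY_t,\qquad\varphi_t^{-1}dY_t=\mathcal Ay_t\,dt+\sigma\varphi_t^{-1}dW_t.\tag{4}$$
Expand $\beta_0G_t/\varphi_t=\sum_{j\ge0}\chi_j(t)\mathsf T_j$ in Chebyshev polynomials. The target is then $w_t^\circ=\sum_j\chi_j(t)\mathsf T_j(\mathcal A)x_0$.

A holomorphic function bounded by $B$ on the Bernstein ellipse of parameter $\rho$ has $j$th Chebyshev coefficient at most $2B\rho^{-j}$ in modulus [14, Theorem 8.1]. Hence, for some $\rho>1$,
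$$|\partial_t^i\chi_j(t)|\le C\rho^{-j},\qquad0\le i\le4.\tag{5}$$

Fix an integer $\kappa$ with $\rho^{-\kappa}\le8^{-1/2}$. Let $\psi$ be the fifth derivative of a function in $C_c^\infty(0,1)$, normalized by $\int\psi^2=1$. Thus $\psi$ is orthogonal to polynomials of degree at most four.

For small $h>0$, let $n_*$ be the largest integer with $2^{n_*}\le h^{-4/11}$. Put $\tau_n=4^nh$ and $\delta_n=8^{-n/2}$. For $n\le n_*$,
$$\tau_n^2\le\delta_n,\qquad\tau_n\le h^{3/11},\qquad\text{and}\qquad\delta_{n_*}^2\le8h^{12/11}.\tag{6}$$

The law $\pi_h$ begins with consecutive epochs $n=1,\dots,n_*$. Epoch $n$ consists of $\kappa n$ slots of length $\tau_n$. By (6), the epochs end before $T$ when $h$ is small.

Set $\hat w^0=0$ and $\xi_0^n=x_0$. In slot $j\in\{0,\dots,\kappa n-1\}$ of epoch $n$, say $[s,s+\tau_n]$, each subsystem applies its component of $w_t$ and records its component of $\eta_j^n$, where
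$$w_t=\hat w_t^{n-1}+\delta_n\psi'\Big(\frac{t-s}{\tau_n}\Big)\xi_j^n,\qquad\eta_j^n=\frac1{\delta_n\tau_n^2}\int_s^{s+\tau_n}\psi\Big(\frac{t-s}{\tau_n}\Big)\frac{dY_t}{\varphi_t}.$$
It then sets $\xi_1^n=\eta_0^n$ if $j=0$, and $\xi_{j+1}^n=2\eta_j^n-\xi_{j-1}^n$ if $j\ge1$. At the end of the epoch it forms
$$\hat w_t^n=\sum_{j=0}^{\kappa n}\chi_j(t)\xi_j^n.$$
After the last epoch it applies $w_t=\hat w_t^{n_*}$.

This law is linear and is the same for all subsystems. It depends on neither the network nor its size.

### B. Performance

**Lemma 3.** *Let $\|x_0\|\le1$ and $\sigma\le h^{3/2}$. Suppose every $\xi$ available at the start of a slot has norm at most $K$, where $K\ge1$. Then in that slot*
$$\|\eta_j^n-\mathcal A\xi_j^n\|\le C_1(\delta_n+K\tau_n^2),$$
*with $C_1$ independent of $K,h,n,j$ and the network.*

*Proof.* Drop the indices. By (5), $\|w_t\|\le CK$ up to the end of the slot, so $\|y_s\|\le CK$. On the slot write $y=y^1+y^2+y^3$. Here $y^1$ starts from $y_s$ and is driven by $\hat w^{n-1}$, while $y^2$ and $y^3$ start from zero and are driven by the probe and the noise, respectively. Insert this decomposition into $\eta$ using (4).

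By (5), $\|\partial_t^5y^1\|\le CK$. Since $\psi$ annihilates the Taylor polynomial of degree four, $y^1$ contributes at most $CK\tau^4/\delta\le CK\tau^2$.

With $\Psi(r)=\int_0^r\psi$, integration by parts gives
$$y^2_{s+\tau r}=\delta\tau\int_0^re^{\tau(r-r')\mathcal A}\psi'(r')\xi\,dr'=\delta\tau\big[\psi(r)\xi+\tau\Psi(r)\mathcal A\xi+O(K\tau^2)\big].$$
As $\int\psi^2=1$ and $\int\psi\Psi=\Psi(1)^2/2=0$, this term contributes $\mathcal A\xi+O(K\tau^2)$.

Finally, $\|y^3\|\le C\sigma\sqrt\tau$. This term and the direct noise in (4) together contribute at most $C\sigma\tau^{-3/2}/\delta\le C8^{-n}/\delta=C\delta$. ∎

**Theorem 1.** *Suppose the inputs are uncoupled. There are $h_0,C>0$, depending only on $(\alpha_0,\beta_0,q,p,T)$, such that for $0<h\le h_0$ and $0\le\sigma\le h^{3/2}$ the law $\pi_h$ satisfies*
$$\sup_{\|x_0\|\le1}R\le Ch$$
*on every graphon and on every finite network of Section II-B. In particular, for small $\sigma>0$ the choice $h=\sigma^{2/3}$ gives excess cost at most $C\sigma^{2/3}$.*

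*Proof.* Within an epoch put $\epsilon_i=\eta_i-\mathcal A\xi_i$. In terms of the Chebyshev polynomials $\mathsf U_i$ of the second kind, the recursion gives
$$\xi_j-\mathsf T_j(\mathcal A)x_0=\mathsf U_{j-1}(\mathcal A)\epsilon_0+2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(\mathcal A)\epsilon_i.$$
We have $\|\mathsf U_i(\mathcal A)\|\le i+1$. Hence, if Lemma 3 applies in all preceding slots,
$$\|\xi_j^n-\mathsf T_j(\mathcal A)x_0\|\le C_1j^2(\delta_n+K\tau_n^2).\tag{7}$$

Take $K=2+C_1\kappa^2\sup_nn^2\delta_n$. Take $h_0$ so small that $C_1K\kappa^2n_*^2h^{6/11}\le1$ for $h\le h_0$. Since $\|\mathsf T_j(\mathcal A)\|\le1$, (7) gives $\|\xi_j^n\|\le K$. By induction over the slots, (7) holds throughout.

Now (5)–(7) imply $\|\hat w_t^n-w_t^\circ\|\le C\delta_n+C\rho^{-\kappa n}\le C\delta_n$, and this also holds for $n=0$. Thus $\|w_t-w_t^\circ\|$ is at most $C\delta_n$ during epoch $n$ and at most $C\delta_{n_*}$ after the last epoch. Therefore
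$$D\le C\sum_{n\ge1}n\tau_n\delta_n^2+C\delta_{n_*}^2\le Ch\sum_{n\ge1}n2^{-n}+Ch^{12/11}\le Ch.$$
Lemma 1 completes the proof. ∎

For $\sigma=0$ one may let $h\to0$. So in the deterministic problem with uncoupled inputs, the optimal cost is approached uniformly over networks without eigenstates or spectral data.

## V. Control Laws for Finite-Rank Graphons

### A. Exchanges through the Input Coupling

Let the inputs be coupled and put $\mathbf H=b(\mathbf A)-\beta_0\mathbb I$. Under Assumptions 1–2, Lagrange interpolation shows that each $\mathbf P_\ell$ is a linear combination of $\mathbf H,\dots,\mathbf H^d$.

In an *exchange* on $[s,s+\tau]$, each subsystem holds a message $\xi(\gamma)$, applies $v_t=\sigma\tau^{-1/2}\xi$, and records $\eta=(Y_{s+\tau}-Y_s)/(\sigma\sqrt\tau)$. We have
$$z_t=(\mathbf A-k_t(0)\mathbf H)Ex_t+\mathbf HEv_t.\tag{8}$$
Hence, by (1),
$$\eta=\mathbf HE\xi+\nu+O\big(\sigma^{-1}\sqrt\tau\,\sup\nolimits_{t\le s+\tau}\|Ex_t\|\big).\tag{9}$$
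Here $\nu$ is standard normal and independent of the past, and the remainder is deterministic and uniform in $\gamma$. An *ideal exchange* takes no time, returns $\mathbf HE\xi+\nu$, and adds $\sigma^2\|\xi\|^2$ to $D$.

**Lemma 4.** *Fix $\sigma>0$ and finitely many consecutive exchanges starting at time zero. Suppose each message and each final estimate is a measurable function, independent of $\tau$, of $\gamma$, $x_0(\gamma)$ and the vector $\eta$ of earlier records. Suppose these functions are bounded by a multiple of $1+|x_0(\gamma)|+|\eta|^4$.*

*Then, as $\tau\to0$, their means and second moments converge to the ideal ones in $L^2_{[0,1]}$ and $L^1_{[0,1]}$, respectively. The contribution of the exchanges to $D$ converges to its ideal value, and the mean state at their end converges to $x_0$. All limits are uniform in $\|x_0\|\le1$.*

*Proof.* For each $\gamma$ the records form a Gaussian vector with identity covariance, and their ideal means are uniformly bounded by (1).

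Suppose the means of the first $i$ records converge uniformly in $\gamma$ and $x_0$. The Gaussian densities then converge in $L^1$ with any polynomial weight. So for $j=1,2$, the $j$th moment of the next message or estimate converges with error $o(1)(1+|x_0(\gamma)|)^j$. The next exchange therefore moves $Ex$ by $O(\sqrt\tau)$ and adds $\sigma^2\|\xi\|^2+o(1)$ to $D$. By (9) and (1), the mean of record $i+1$ converges uniformly. Induction proves the lemma. ∎

### B. Linear Laws

**Theorem 2.** *Let Assumptions 1–2 hold and let $\sigma$ be small. If $d=1$, then $\mathcal R_{\rm lin}(\sigma)\le C\sigma^2\log(1/\sigma)$. If $d\ge2$ and the inputs are coupled, then $\mathcal R_{\rm lin}(\sigma)\le C\sigma^{1+1/(4d-3)}$.*

*Proof.* First let the inputs be coupled. Put
$$\varepsilon=\sigma^{(4d-2)/(4d-3)},\qquad t_0=\varepsilon^{1/(2d-1)},\qquad t_j=2^jt_0.$$
Then $\varepsilon\ge\sigma^2$ and $t_0\sigma^2/\varepsilon=\sigma^2t_0^{2-2d}=\varepsilon$.

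Perform $d$ ideal exchanges. The first message is $\sqrt\varepsilon\,x_0/\sigma$, and each later message is the preceding record. The $j$th record is $\sqrt\varepsilon\,\mathbf H^jx_0/\sigma+\nu_j$. At cost $C\varepsilon$, linear combinations of the records give unbiased estimates $\hat\xi_\ell$ of $\mathbf P_\ell x_0$ with variance at most $C\sigma^2/\varepsilon$.

Now apply $v_t=\sum_\ell G_t(\lambda_\ell)\hat\xi_\ell$. At each time $t_j<T$, replace the vector $\hat\xi$ by the least squares estimate
$$\Gamma_{t_j}^{-1}\int_0^{t_j}\vec Z_t\,dY_t,\qquad\vec Z_t=(Z_t(\lambda_\ell))_{\ell\le d},\qquad\Gamma_t=\int_0^t\vec Z_s\vec Z_s^{\top}ds.$$

Since $\Delta_d\ne0$, an invertible matrix maps $\vec Z_s$ to $(s^i+O(s^d))_{0\le i<d}$. After scaling coordinate $i$ by $t^{-i-1/2}$, the Gram matrix of these functions on $[0,t]$ tends to the Hilbert matrix as $t\to0$. Thus $\Gamma_t\succeq ct^{2d-1}I$ for small $t$, and by monotonicity for all $t\le T$.

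As long as the estimates are unbiased, $Ev=v^\circ$. Lemma 1 then gives $z_t=\sum_\ell Z_t(\lambda_\ell)\mathbf P_\ell x_0$. So the next estimate is unbiased too, with covariance $\sigma^2\Gamma_{t_j}^{-1}$. Consequently
$$D\le C\Big(\varepsilon+\frac{t_0\sigma^2}\varepsilon+\sigma^2\sum_{t_j<T}t_j^{2-2d}\Big).$$
This is $O(\varepsilon)$ for $d\ge2$ and $O(\sigma^2\log(1/\sigma))$ for $d=1$.

With actual exchanges, start the second phase and its integrals at time $d\tau$. That phase consists of finitely many linear operations. Its loss is therefore continuous in its starting time, its starting mean state and the first two moments of its starting estimates. By Lemma 4 the bound persists for small $\tau$.

It remains to treat uncoupled inputs with $d=1$. Apply $v=0$ until $t_0=\sigma^2$. On this interval $\mathbf P_1Ex_t=\phi_t\mathbf P_1x_0$ for a known positive scalar function $\phi$. Extend it by $\phi_t=\phi_{t_0}\Phi_t(\lambda_1)/\Phi_{t_0}(\lambda_1)$. From $t_0$ on, run the least squares phase with $\lambda_1\phi_t$ and $-g_t(\lambda_1)\phi_t$ in place of $Z_t(\lambda_1)$ and $G_t(\lambda_1)$.

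The same induction gives $z_t=\lambda_1\phi_t\mathbf P_1x_0$, with unbiased estimates of variance at most $C\sigma^2/t_j$. Since $\phi_t-\Phi_t(\lambda_1)=O(t_0)$, we obtain $D\le C\sigma^2\log(1/\sigma)$. ∎

### C. Nonlinear Laws

We first convert exchanges into global averages.

**Lemma 5.** *Let the inputs be coupled and let Assumptions 1–3 hold. There is a fixed sequence of ideal exchanges, with linear local operations, that maps a message $\xi$ to*
$$\operatorname{Avg}(\xi)(\gamma)=\int_0^1E\xi(\gamma')\,d\gamma'+s(\gamma)\nu$$
*at cost at most $C\sigma^2(1+\|\xi\|^2)$. Here $\nu$ is standard normal and independent of the past, and $s$ is a known function with $s^2\le1/192$.*

*Proof.* Let $\mathcal K$ be the real span of the words $m_n\mathbf Hm_{n-1}\cdots\mathbf Hm_0$, where $n\ge1$ and the $m_i$ are bounded multiplication operators. Let $V$ be the range of $\mathbf A$ and $\mathbf P=\sum_\ell\mathbf P_\ell$. The algebra $\mathcal K$ contains $\mathbf A$ and every $\mathbf Pm\mathbf P$.

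Suppose a subspace $U$ of the complexification of $V$ is invariant under these self-adjoint operators. Then so is its orthogonal complement $U'$. For $f\in U$ and $f'\in U'$ we have $\int mf\overline{f'}=0$ for every bounded $m$, so $f\overline{f'}=0$ almost everywhere. Let $S$ be the union of the supports of a basis of $U$. Expanding $\mathbf A$ in eigenbases of $U$ and $U'$ shows that it vanishes on $S\times S^c$. Connectedness forces $U=0$ or $U'=0$.

Burnside's theorem states that a unital complex matrix algebra with no nontrivial invariant subspace is the full matrix algebra. Taking real parts, $\mathcal K$ contains every $e_i\otimes e_j$, where $(e_i)$ is a real orthonormal eigenbasis of $V$. Since $\sum_ie_i(\gamma)^2\ge\|\mathbf A(\gamma,\cdot)\|^2\ge c$, the functions $\tilde e_i=e_i/\sum_je_j^2$ are bounded. Hence the averaging operator
$$\mathbf 1\otimes\mathbf 1=\sum_{i,j}\tilde e_i\,(e_i\otimes e_j)\,\tilde e_j$$
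belongs to $\mathcal K$.

To evaluate a word, send $m_0\xi$, then $m_1$ times the resulting record, and so on. Multiply the last record by $m_n$. The result is the word applied to $E\xi$, plus Gaussian noise from the last exchange only. Summing over the words gives the formula with a bounded function $s$. To make $s$ small, multiply the message by a large constant and divide the output by it. ∎

Complex messages are averaged by treating real and imaginary parts separately, so the output noise is rotation invariant. We shall use the following code.

**Lemma 6.** *For all large $n$ there are $\omega_1,\dots,\omega_{24}\in[0,2\pi]$ such that the map*
$$\Xi(\theta)=\big(e^{\mathrm i4^j\omega_a\theta}\big)_{1\le a\le24,\ 0\le j<2n}$$
*satisfies $|\Xi(\theta)-\Xi(\theta')|^2\ge n/2$ whenever $\theta,\theta'\in\Theta_n:=16^{-n}\mathbb Z\cap[-1,1]$ and $|\theta-\theta'|\ge4^{-n}$. Its Lipschitz constant is at most $8\cdot16^n$.*

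*Proof.* Choose the $\omega_a$ independently and uniformly, and fix a difference $r\ge4^{-n}$. The variable $4^n\omega_ar/2\pi$ is uniform on an interval of length at least one. Its fractional part $U$ therefore has density at most two.

If $U$ were uniform, the number of $j\in\{0,\dots,n-1\}$ with $4^jU\bmod1\in[1/4,3/4)$ would be binomial with parameters $(n,1/2)$. By Hoeffding's inequality, the actual number is below $n/4$ with probability at most $2e^{-n/8}$. Each such $j$ adds at least $2$ to the squared distance. So the difference $r$ fails with probability at most $2^{24}e^{-3n}$.

There are at most $2\cdot16^n$ positive differences and $e^3>16$, so a union bound gives the first claim. The second follows from $|\Xi'|\le2\pi\sqrt{24/15}\,16^n$. ∎

**Theorem 3.** *If the inputs are coupled and Assumptions 1–3 hold, then $\mathcal R(\sigma)\le C\sigma^2\log(1/\sigma)$ for small $\sigma$.*

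*Proof.* Let $n=\lceil\log_4(1/\sigma)\rceil$. For each member $e$ of the orthonormal eigenbasis of $V$, the subsystems estimate $\theta=\langle x_0,e\rangle\in[-1,1]$ as follows. They compute $X=\operatorname{Avg}(e\,x_0)$, and then, for $1\le a\le24$ and $0\le j<2n-1$,
$$\zeta_{a,0}=\operatorname{Avg}\big(\exp(\mathrm i\omega_aX+\omega_a^2s^2/2)\big),\qquad\zeta_{a,j+1}=\operatorname{Avg}(\zeta_{a,j}^4).$$

The message defining $\zeta_{a,0}$ has mean $\exp(\mathrm i\omega_a\theta)$. For a constant $\mu$ and a rotation invariant complex Gaussian variable $\nu$, we have $E(\mu+\nu)^4=\mu^4$. By induction, $\zeta$ equals $\Xi(\theta)$ plus independent centered Gaussian noises of variance $s^2$ in each real coordinate. All these messages have norm at most $C$, so the total cost is at most $C\sigma^2n$.

Each subsystem chooses $\hat\theta\in\Theta_n$ minimizing $|\zeta-\Xi(\hat\theta)|$. Let $\theta_0$ be a grid point nearest to $\theta$, so that $|\Xi(\theta)-\Xi(\theta_0)|\le4$. A grid point $\theta'$ with $|\theta'-\theta_0|\ge4^{-n}$ can be chosen only if the noise component along $\Xi(\theta')-\Xi(\theta_0)$ is at least $\sqrt{n/8}-4$. For large $n$ this exceeds $\sqrt n/4$, so the event has probability at most $e^{-6n}$.

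The total probability of such errors is at most $3\cdot16^ne^{-6n}\le3\cdot16^{-n}$. Hence $E(\hat\theta-\theta)^2\le C\sigma^2$, uniformly in $\gamma$.

Finally apply $v_t=\sum_e\hat\theta_e\,G_t(\mathbf A)e$. This adds at most $C\sigma^2$ to $D$. Lemmas 4 and 1 complete the proof. ∎

## VI. Optimality of the Rates

### A. Lower Bounds

**Theorem 4.** *Let $\mathbf A$ have any rank. Suppose it has $m$ overlapping eigenvalues with $\Delta'_m\ne0$. For small $\sigma$:*

1. *if $m=1$, then $\mathcal R(\sigma)\ge c\sigma^2\log(1/\sigma)$;*
2. *if $m=2$ and the inputs are uncoupled, then $\mathcal R(\sigma)\ge c\sigma^{2/3}$;*
3. *if $m\ge2$, then $\mathcal R_{\rm lin}(\sigma)\ge c\sigma^{1+1/(4m-3)}$.*

*Proof.* Fix a local law and let $D^*=\sup_{\|x_0\|\le1}D$. By Lemma 1 it suffices to bound $D^*$ from below.

*Initial states.* The overlapping eigenfunctions $f_\ell$ are bounded by (1), and $\min_\ell|f_\ell|\ge c$ on some set of positive measure. Let $S$ be a subset of it with small positive measure. For $\theta\in\mathbb R^m$ put
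$$x^\theta=\mathbb 1_{S^c}\sum_\ell\theta_\ell f_\ell.$$
Then $\|x^\theta\|\le|\theta|$. For $\gamma\in S$ we have $x^\theta(\gamma)=0$, so $v_t(\gamma)$ is the same function of $Y_{[0,t]}(\gamma)$ for every $\theta$.

By (1), for each $F$ among $Z^{(0)},\dots,Z^{(m-2)},G_0$,
$$[F(\mathbf A)x^\theta](\gamma)=\sum_\ell F(\lambda_\ell)f_\ell(\gamma)\theta_\ell+O(|S|^{1/2}|\theta|).$$
Since $\Delta_m'\ne0$, we can fix $S$ so small that these $m$ linear forms in $\theta$ have an inverse bounded uniformly in $\gamma\in S$. Thus there is a measurable $\vartheta(\gamma)\in\mathbb R^m$, with $|\vartheta|\le1/2$, on which the first $m-1$ forms vanish and the last equals a positive constant. Taylor's formula and (1) give $T_1>0$ such that
$$|[Z_t(\mathbf A)x^{\vartheta(\gamma)}](\gamma)|\le Ct^{m-1},\qquad|[G_t(\mathbf A)x^{\vartheta(\gamma)}](\gamma)|\ge c\tag{10}$$
for $t\le T_1$ and $\gamma\in S$.

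Under the initial state $x^\theta$, write $z^\theta$ for the field and $L(\gamma,\theta)=\int_0^TE|v_t(\gamma)-v_t^\circ(\gamma)|^2dt$. Then $\int_SL(\gamma,\theta)\,d\gamma\le D^*$ for $|\theta|\le1$.

*Part 1.* Let $\theta$ be uniform on $[-1,1]$ and independent of $W$. Choose $\gamma\in S$ with $EL(\gamma,\theta)\le D^*/|S|$. By (10), the causal estimator $\hat\theta_t=v_t(\gamma)/[G_t(\mathbf A)x^1](\gamma)$ satisfies
$$\int_0^{T_1}E(\hat\theta_t-\theta)^2dt\le CD^*.$$
Let $I$ be the mutual information between $\theta$ and $Y_{[0,T_1]}(\gamma)$. At some time $t\le T_1$ the mean square error is at most $CD^*$. Since Gaussian laws maximize entropy for a given variance, $I\ge\frac12\log(c/D^*)$.

The signal $z^\theta(\gamma)$ is independent of $W$ and has finite energy. For such a signal, Duncan's theorem [15] states that $2\sigma^2I$ equals the time integral of its causal minimum mean square error. Estimating the signal by $\hat\theta_t[Z_t(\mathbf A)x^1](\gamma)$ and using (3) gives $2\sigma^2I\le CD^*$.

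Thus $CD^*\ge\sigma^2\log(c/D^*)$. Either $D^*\ge\sigma$, or $CD^*\ge\sigma^2\log(c/\sigma)$. In both cases Part 1 follows.

*A two-point bound.* Let $0<\mu\le1$ and $\tau\le T_1$, and put $\theta'=\theta+\mu\vartheta(\gamma)$. Suppose that
$$\int_0^\tau|z_t^{\theta'}(\gamma)-z_t^\theta(\gamma)|^2dt\le C\sigma^2\qquad\text{for all }\gamma\in S,\ |\theta|\le\tfrac12.\tag{11}$$
The drifts are deterministic. By the Cameron–Martin formula, the two laws $P,P'$ of $Y_{[0,\tau]}(\gamma)$ satisfy $\int\min(dP,dP')\ge c$. By (10), the two targets $v_t^\circ(\gamma)$ differ by at least $c\mu$. The inequality $(v-a)^2+(v-a')^2\ge(a-a')^2/2$ then gives
$$L(\gamma,\theta)+L(\gamma,\theta')\ge c\mu^2\tau.$$
Integration over $|\theta|\le1/2$ yields $\int_{|\theta|\le1}L(\gamma,\theta)\,d\theta\ge c\mu^2\tau$. Integrating over $S$, we obtain
$$D^*\ge c\mu^2\tau.\tag{12}$$

*Part 2.* We may assume $D^*\le\sigma^{2/3}$. Take $\mu=1$ and $\tau=\sigma^{2/3}$. By (10) and (3), the integral in (11) is at most $C(\tau^3+\tau^2D^*)\le C\sigma^2$. Now apply (12).

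*Part 3.* Put $\varepsilon=\sigma^{(4m-2)/(4m-3)}$. We may assume $D^*\le\varepsilon$. Take $\mu^2=\sigma^2/\varepsilon$ and $\tau=\varepsilon^{1/(2m-1)}$. For a linear law, $z^{\theta'}-z^\theta=\mu z^{\vartheta(\gamma)}$. By (10) and (3), the integral in (11) is at most $C\mu^2(\tau^{2m-1}+D^*)\le C\sigma^2$. Then (12) gives $D^*\ge c\mu^2\tau=c\varepsilon$. ∎

The exponent $2/3$ is also sharp on finite networks.

**Proposition 1.** *Consider a finite network with uncoupled inputs. Suppose there are a node $i$ and a vector $f$ with $f_i=(\mathcal Af)_i=0$ and $(k_0(\mathcal A)f)_i\ne0$. Then $\mathcal R(\sigma)\asymp\sigma^{2/3}$.*

*Proof.* The upper bound is Theorem 1. For the lower bound normalize $\|f\|=1$, take $x_0=\pm f$, and assume $D^*\le\sigma^{2/3}$. By Lemma 1(b), $E|z_t(i)|^2\le C(t^2+t\sigma^{2/3})$.

For an adapted drift, the relative entropy of the law of $Y_{[0,\tau]}(i)$ with respect to its driftless law is at most $(2\sigma^2)^{-1}E\int_0^\tau|z_t(i)|^2dt$ [16]. Take $\tau=c_1\sigma^{2/3}$ with $c_1$ small. By Pinsker's inequality, the laws for $\pm f$ satisfy $\int\min(dP,dP')\ge1/2$.

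The two targets at node $i$ differ by at least $c$ on $[0,\tau]$, so $D^*\ge c\tau$ as above. Lemma 1(b) gives the result. ∎

### B. Matching Rates

**Theorem 5.** *Under Assumptions 1–2, the orders of $\mathcal R(\sigma)$ and $\mathcal R_{\rm lin}(\sigma)$ as $\sigma\to0$ are as follows.*

| Case | All local laws | Linear local laws |
|---|---|---|
| $d=1$ | $\sigma^2\log(1/\sigma)$ | $\sigma^2\log(1/\sigma)$ |
| $d\ge2$, uncoupled inputs | $\sigma^{2/3}$ | $\sigma^{2/3}$ |
| $d\ge2$, coupled inputs | $\sigma^2\log(1/\sigma)$, given also Assumption 3 | $\sigma^{1+1/(4d-3)}$ |

*Proof.* Since $\Delta_d'\ne0$, some eigenvalue has $\Delta_1'\ne0$. If $d\ge2$, the rows $Z^{(0)}$ and $G_0$ are independent, so some pair of eigenvalues has $\Delta_2'\ne0$. Theorem 4 gives the lower bounds. Theorems 1–3 give the upper bounds. ∎

## VII. Discussion

With uncoupled inputs, a subsystem can signal only by moving its state. A tracking loss $D$ then produces a signal-to-noise ratio of order at most $\tau^2D/\sigma^2$ by time $\tau$, while waiting until $\tau$ costs order $\tau$. This balance gives the exponent $2/3$, and neither nonlinearity nor knowledge of the graphon changes it. Coupled inputs provide an instantaneous channel, on which coding gains a power of $\sigma$.

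Several ideas are borrowed. Forming the optimal input by probing the plant comes from [7], [17], and inferring aggregates from a private trajectory appears in [8]. Chebyshev recursions are used for distributed graph filtering in [18]. The code of Lemma 6 is a variant of the analog codes built from expanding maps [19], and the two-point bound is Le Cam's method.

Theorems 2 and 3 are proved only for the graphon model, where the local noises average out exactly. With coupled inputs they use short pulses of large amplitude. We have not determined the leading constants, the rates in degenerate cases, or the rates for coupled inputs on graphons of infinite rank.

## VIII. Example

Take the parameters used in [1]: $\alpha_0=2$, $b(\lambda)=1+\lambda/2$ and $q(\lambda)=p(\lambda)=(1-\lambda)^2$. For distinct nonzero $\lambda_\ell$ with $2\sum_\ell|\lambda_\ell|\le1$, let
$$\mathbf A(x,y)=\sum_{\ell=1}^d2\lambda_\ell\cos\big(2\pi\ell(x-y)\big).$$
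The eigenfunctions are trigonometric, so the eigenvalues $\lambda_\ell$ overlap. The kernel is nonzero almost everywhere and its row norms are constant, so Assumption 3 holds. By Appendix B, $k_0(\lambda)\sim\lambda$ as $\lambda\to\infty$. Lemma 2 therefore gives Assumption 2 for almost every choice of the $\lambda_\ell$.

For these choices the best local laws lose order $\sigma^2\log(1/\sigma)$. The best linear laws lose order $\sigma^{6/5}$ when $d=2$ and $\sigma^{10/9}$ when $d=3$. If $b$ is replaced by $1$, both losses become of order $\sigma^{2/3}$ for every $d\ge2$ and almost every choice of the $\lambda_\ell$.

The sinusoidal graphon of [1] is the case $d=1$, $\lambda_1=1/2$. There $\Delta_1$ and $\Delta_1'$ are analytic in $T$, with values $27/64$ and $11/16$ at $T=0$. So for all horizons outside a discrete set, withholding the eigenstates costs order $\sigma^2\log(1/\sigma)$, and a linear law attains this order.

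## Appendix A. Proof of Lemma 1

Apply Itô's formula to $\langle x_t,M_{T-t}(\mathcal A)x_t\rangle$. In the graphon model this quantity equals
$$M_{T-t}(0)\|x_t-Ex_t\|^2+\langle Ex_t,M_{T-t}(\mathbf A)Ex_t\rangle.$$
In both models the Itô correction does not depend on the control. Completing the square with the Riccati equation gives
$$R=\int_0^T\|r_t\|^2dt,\qquad r_t=u_t+k_t(\mathcal A)x_t=v_t-v_t^\circ+g_t(\mathcal A)\tilde x_t,\tag{13}$$
where $\tilde x=x-x^\circ$. This deviation starts from zero and satisfies
$$\begin{aligned}d\tilde x_t&=[(\alpha_0+\mathcal A-k_t(0)b(\mathcal A))\tilde x_t+b(\mathcal A)(v_t-v_t^\circ)]\,dt+\sigma\,dW_t\\&=[(\alpha_0+\mathcal A-k_t(\mathcal A)b(\mathcal A))\tilde x_t+b(\mathcal A)r_t]\,dt+\sigma\,dW_t.\end{aligned}$$
Gronwall's inequality, applied to each form, yields
$$\|E\tilde x_t\|^2\le Ct\min(D,R),\qquad\|\tilde x_t\|^2\le Ct\big(\min(D,R)+\sigma^2\big).$$
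The second bound and (13) prove (b).

In the graphon model $g_t(\mathcal A)\tilde x_t=g_t(\mathbf A)E\tilde x_t$, because $g_t(0)=0$. So the first bound and (13) give $cD\le R\le CD$. By (8), with $\mathbf H=b(\mathbf A)-\beta_0\mathbb I$,
$$z_t-z_t^\circ=(\mathbf A-k_t(0)\mathbf H)E\tilde x_t+\mathbf HE(v_t-v_t^\circ).$$
Now (3) follows from (1), since $\mathbf H=0$ for uncoupled inputs. If $Ev=v^\circ$ on $[0,\tau]$, then $E\tilde x=0$ there, and hence $z=z^\circ$. ∎

## Appendix B. Proof of Lemma 2

The functions $G_0,Z^{(0)},Z^{(1)},\dots$ are real analytic on $\mathbb R$. It suffices to prove that they are linearly independent. Each determinant is then a nonzero analytic function of $(\lambda_1,\dots,\lambda_m)$, so its zero set is null.

Let $\lambda\to+\infty$, and put $a=\alpha_0+\lambda$, $\omega=\sqrt{a^2+b^2q}$ and $\Pi_s=b^2M_s-a$. The Riccati equation becomes $\dot\Pi=\omega^2-\Pi^2$, so
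$$\frac{\Pi_T-\omega}{\Pi_T+\omega}=e^{-2\omega T}\,\frac{\Pi_0-\omega}{\Pi_0+\omega}.$$
Since $k_0$ is not constant, $q$ and $p$ are not both zero. Thus $\Pi_0+\omega=b^2p+b^2q/(\omega+a)\ge\lambda^{-C}$, and hence $\Pi_T=\omega+O(e^{-c\lambda})$.

We have $k_t=(a+\Pi_{T-t})/b$ and $\dot\Phi_t=-\Pi_{T-t}\Phi_t$. Therefore $Z^{(i)}$ is a polynomial in $\Pi_T$ with coefficients rational in $\lambda$. Replacing $\Pi_T$ by the stationary value $\omega$ gives
$$k_0=\frac{a+\omega}b+o(1),\qquad Z^{(i)}=\Big(\lambda-\frac{(b-\beta_0)(a+\omega)}b\Big)(-\omega)^i+o(1).$$

For coupled inputs $|b|\to\infty$, so $Z^{(i)}\sim(-\omega)^{i+1}$ and $G_0=o(\omega)$. Comparing growth rates shows that no $Z^{(i)}$ can occur in a linear relation. Since $G_0=k_0(0)-k_0\not\equiv0$, there is no nontrivial relation.

For uncoupled inputs, $Z^{(i)}\sim\lambda(-\omega)^i$ and $G_0=O(\omega)$. So a relation can involve only $Z^{(0)}=\lambda$ and $G_0$. A nontrivial one would make $M_T$ affine. Being nonnegative on $\mathbb R$, $M_T$ would then be constant, contrary to the hypothesis on $k_0$. ∎
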